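# How Much Uncertainty Does a Label Remove? The Effective Dimension of Linearized Cross-Entropy Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized networks trained from Gaussian perturbations of their weights sample a Gaussian Process posterior when the loss is quadratic. With $n$ examples and $c$ outputs, this posterior removes up to $nc$ dimensions of prior variance, far more than a typical many-class network has parameters. Yet such ensembles remain informative when trained with cross-entropy. We ask how much variance they remove in that case. We prove that, for arbitrary Jacobians and labels, (stochastic) gradient descent removes the same total variance as the exact softmax posterior, up to universal constants and an explicit additive remainder. For labels of reasonable prior probability, this amount is $O(n\log c)$. For Gaussian Jacobians with many classes, we compute both variances exactly and locate their collapse at $2n\log c$ parameters. With more parameters than that, the ensemble is asymptotically a rescaled copy of the posterior.

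## 1 Introduction

Linearization makes uncertainty quantification (UQ) tractable for large neural networks. The NUQLS method of Wilson et al. (2025) linearizes a trained network, perturbs its $p$ weights with Gaussian noise, and refits the training data by (stochastic) gradient descent. For quadratic loss, the resulting ensemble samples a noise-free Gaussian Process (GP) with the empirical Neural Tangent Kernel (NTK). Their analysis excludes the cross-entropy loss. It also assumes that the $nc\times p$ training Jacobian has full row rank, which requires $p\ge nc$.

Their largest experiment is far outside this regime. For ResNet50 on ImageNet, $n\approx1.28\times10^6$, $c=1000$ and $p\approx 2.56\times 10^7$, so $nc\approx50p$. Once the training gradients span all tangent features, the NTK-GP has zero variance at every input. Nevertheless, the variance of the cross-entropy ensemble separates correct from incorrect predictions.

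This suggests a question: *how many dimensions of uncertainty does a class label remove from the ensemble, and is it the number that Bayesian inference would remove?* A label carries at most $\log c$ nats, which limits what a Bayesian can learn from it. No such limit is apparent for gradient descent, which acts on all $c$ logits at every step.

**Contributions.**

1. In Theorem 3.2, we compare the variance removed by the ensemble with that removed by the exact posterior, in both directions and with universal constants. We assume nothing about rank, width or the data distribution, and make no Laplace approximation.
2. In Theorem 3.5, we bound both quantities by the information in the labels and an optimization term. This gives a lower bound on predictive variance in which $O(n\log c)$ replaces $nc$.
3. In Theorem 4.1, we solve a many-class model. If $\rho^2=2n\log c/p<1$, the posterior keeps a fraction $1-\rho^2$ of the prior variance and the ensemble keeps $\big(\frac{1-\rho}{1+\rho}\big)^{\rho}$. The NTK-GP keeps none.

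**Notation.** Throughout, $z\sim\mathcal N(0,I_p)$, and $\varphi$ is the standard Gaussian density. We write $D\Phi$ for the Jacobian of a map $\Phi$, $W_2$ for the quadratic Wasserstein distance, and $\mathrm{LSE}(f)=\log\sum_k e^{f_k}$. Norms are Euclidean or spectral unless marked as Frobenius.

## 2 Background

**Linearized Ensembles.** Let $(x_i,y_i)_{i=1}^n$ be data with $y_i\in\{1,\dots,c\}$. Let $f(\hat\theta,x)\in\mathbb R^c$ be the logits of a trained network, and $J(x)\in\mathbb R^{c\times p}$ their Jacobian at $\hat\theta$. Write $J_i=J(x_i)$, let $J_{\mathcal X}$ stack the $J_i$, and set

$$\tilde f(\theta,x)=f(\hat\theta,x)+J(x)(\theta-\hat\theta),\qquad \ell_i(\theta)=\mathrm{LSE}\big(\tilde f(\theta,x_i)\big)-\tilde f_{y_i}(\theta,x_i),\qquad L=\sum_{i=1}^n\ell_i .$$

We assume that some $w\in\mathbb R^p$ satisfies $f(\hat\theta,x_i)=J_iw$ for all $i$. This holds whenever the last layer is affine: take its weights and biases, padded with zeros.

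An ensemble member is produced by

$$\theta_0=\hat\theta+\gamma z,\qquad \theta_{t+1}=\theta_t-\eta\nabla L_t(\theta_t),\qquad L_t=\frac n{|B_t|}\sum_{i\in B_t}\ell_i,\qquad 0\le t<T .$$

The batches $\mathcal B=(B_t)$ are i.i.d. uniform subsets of a fixed size, independent of $z$ and shared by all members. Full batches are allowed. We assume the step size satisfies $\eta\|\nabla^2L_t\|\le 1/2$ everywhere, for every batch. The expected sample covariance of the ensemble is $\Sigma_E=\mathbb E\,\mathrm{Cov}(\theta_T\mid\mathcal B)$.

**Bayesian Framework.** We compare the ensemble with

$$\pi_\beta(d\theta)\propto e^{-\beta L(\theta)}\,\mathcal N(\hat\theta,\gamma^2I)(d\theta),\qquad \beta=\eta T/\gamma^2,$$

whose covariance we denote by $\Sigma_B$. At training time $\eta T=\gamma^2$, this is the exact posterior of the linearized model under the softmax likelihood. Other training times correspond to tempered posteriors.

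**Effective Dimension.** We measure the prior variance removed by the ensemble and by the posterior with

$$d_E=p-\gamma^{-2}\operatorname{tr}\Sigma_E,\qquad d_B=p-\gamma^{-2}\operatorname{tr}\Sigma_B .$$

Both lie in $[0,p]$. For a Gaussian posterior, this quantity is the number of well-determined parameters of MacKay (1992). For the noise-free NTK-GP, it equals $\operatorname{rank}J_{\mathcal X}$.

**Related Works.** The closest work is Plenk et al. (2026), which compares a Gaussian approximation of a regularized cross-entropy ensemble with the Laplace approximation. We compare the two distributions themselves. Appendix B discusses this work and the sources of our techniques.

## 3 The Effective Dimension of NUQLS

### 3.1 Motivation and High-level Overview

Neither distribution has a closed form, so we compare each with a third object. In the coordinates $u=(\theta-\hat\theta)/\gamma$, define

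$$F(u)=\beta L(\hat\theta+\gamma u),\qquad M(v)=\min_u\big\{\|u-v\|^2+2F(u)\big\},\qquad \mathcal M=\mathbb E\,M(z).$$

Thus $\mathcal M$ is the average cost of adjusting a prior draw to fit the labels. We show that both $d_E$ and $d_B$ are comparable to $\mathcal M$, up to a remainder.

For the ensemble, the displacement of a member is an average of loss gradients, and every cross-entropy gradient satisfies one common linear inequality. The posterior has no training trajectory. However, if it is coupled to the prior by optimal transport, its displacement turns out to obey the same inequality on average.

### 3.2 Theoretical Analysis

All proofs are in Appendix A. The following lemma is the substitute for a trajectory.

**Lemma 3.1.** *Let $F$ be smooth and convex with bounded gradient. Let $X=X(z)$ be the optimal transport map from $\varphi$ to the density proportional to $e^{-F}\varphi$. If $Q$ is Lipschitz and is the gradient of a convex function, then*

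$$\mathbb E\langle z-X,\,Q(z)\rangle\le\mathbb E\langle\nabla F(X),\,Q(z)\rangle .$$

The remainder in our comparison is defined by

$$\Lambda_0=\sqrt{M(0)}=\frac1\gamma\min_\theta\Big(\|\theta-\hat\theta\|^2+2\eta T\,L(\theta)\Big)^{1/2},\qquad \Lambda=\Lambda_0+\frac{\|w\|}\gamma .$$

**Theorem 3.2.** *In the setting of Section 2, for all Jacobians, labels, $\gamma>0$ and $T\ge1$,*

$$\sqrt{d_E}\le\sqrt{12\,d_B}+4\Lambda\qquad\text{and}\qquad\sqrt{d_B}\le\sqrt{24\,d_E}+7\Lambda .$$

Letting $\eta\to0$ with $\eta T$ fixed gives the same statement for gradient flow.

**Remark 3.3 (Size of the Remainder).** Taking $\theta=\hat\theta$ gives $\Lambda_0^2\le2\beta L(\hat\theta)$. Suppose next that the tangent features separate the data, so that some $v$ has $(J_iv)_{y_i}\ge(J_iv)_k+1$ for all $i$ and $k\ne y_i$. For $s\geq 0$ we have $L(\hat\theta-w+sv)\le nce^{-s}$, and the choice $s=\log(1+2\beta nc)$ gives

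$$\Lambda\le1+\frac{2\|w\|+\|v\|\log(1+2\beta nc)}{\gamma}.$$

The remainder therefore grows at most logarithmically with training time. The choice $s=\sqrt\gamma$ shows that $\Lambda\to0$ as $\gamma\to\infty$ with $\beta$ fixed.

The comparison is thus strongest when the softmax is saturated. The tables of Wilson et al. (2025) suggest that saturation occurs in practice. Their reported median softmax variances include $0.100$, $0.178$ and $0.233$, which are the sample variances of ten binary votes split 9–1, 8–2 and 7–3.

**Remark 3.4 (Necessity of a Remainder).** Take $p=n=\beta=1$, $c=2$ and $F(u)=\log(1+e^{-\gamma(u+a)})$. As $\gamma\to\infty$, the gradient flow ensemble tends to the law of $\max(z,-a)$, and the posterior tends to the law of $z$ given $z>-a$. For large $a$, these limits have $d_E\sim2\varphi(a)/a$ and $d_B\sim a\varphi(a)$. Hence no purely multiplicative two-sided comparison holds.

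We now bound both effective dimensions. Define

$$C=\{v\in\mathbb R^p:(J_iv)_{y_i}\ge(J_iv)_k\ \text{for all }i,k\},\qquad H=-\log\mathbb P(z\in C).$$

Here $e^{-H}$ is the probability that a draw from the zero-mean NTK-GP prior gives every training label a maximal logit. The condition $H\le n\log c$ says that this prior explains the labels at least as well as uniform guessing. If the Jacobians are fixed and the labels are drawn from this prior, a union bound over the $c^n$ labelings gives $\mathbb P(H>n\log c+s)\le e^{-s}$.

**Theorem 3.5.** *In the setting of Section 2,*

$$\max\{d_E,d_B\}\le\big(\sqrt{8H}+2\Lambda_0\big)^2\le 8\Big(\sqrt H+\sqrt{\beta L(\hat\theta)}\Big)^2 .$$

*In particular, if $H\le n\log c$ and $\beta L(\hat\theta)\le n\log c$, then $d_E\le32\,n\log c$ for every $\gamma$.*

**The Punchline.** A bound on $d_E$ limits how much of the NTK spectrum the ensemble can lose, whatever the test distribution.

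**Corollary 3.6 (Retained Predictive Variance).** *Let $x$ be a random test input with $\mathbb E\|J(x)\|^2<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\,J(x)^\top J(x)$. The summed logit variance of the ensemble satisfies*

$$\mathbb E_x\operatorname{tr}\big(J(x)\Sigma_EJ(x)^\top\big)\ge\gamma^2\sum_{j>\lceil d_E\rceil}\lambda_j .$$

Under the conditions of Theorem 3.5, this tail starts at $O(n\log c)$. For the NTK-GP, the corresponding tail starts at $\operatorname{rank}J_{\mathcal X}$. If members use independent batches, their covariance can only increase, so the corollary and the upper bounds on $d_E$ remain valid.

## 4 An Exactly Solvable Model

We now show that the order $n\log c$ is attained. Let the entries of $J_{\mathcal X}$ be i.i.d. $\mathcal N(0,1/p)$, let the labels be fixed in advance, and take $f(\hat\theta,x_i)=0$. Let $c\to\infty$, with $n$ and $p$ depending on $c$, and suppose

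$$\tau=\sqrt{2\log c},\qquad \frac{n\tau^2}p\to\rho^2\in(0,\infty),\qquad\gamma=\sigma\tau .$$

Here $\sigma>0$ and $\beta\ge1$ are fixed. Members are trained by gradient flow on $L$ for time $\beta\gamma^2$.

We use the coordinates $\xi=(\theta-\hat\theta)/(\gamma\sqrt p)$, in which the prior $\mathcal N(0,I/p)$ has total variance one. Let $\nu_E$ and $\nu_B$ be the laws of $\xi$ under the ensemble and the posterior, given $J_{\mathcal X}$. Let $e$ be the unit vector along the sum, over $i$, of row $y_i$ of $J_i$. All limits are in probability.

**Theorem 4.1.**

- ***(Enough parameters)*** *Suppose $\rho<1$ and $\sigma\ge\max\{2,(1-\rho^2)^{-1}\}$. Set*

$$\nu=\mathcal N\Big(\rho e,\frac{1-\rho^2}pI\Big),\qquad r_\rho=(1-\rho)^{-\frac{1-\rho}2}(1+\rho)^{-\frac{1+\rho}2}\in\big(\tfrac12,1\big),$$

*and let $\nu'$ be the image of $\nu$ under $\xi\mapsto r_\rho\xi$. Then $W_2(\nu_B,\nu)\to0$ and $W_2(\nu_E,\nu')\to0$. In particular,*

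$$1-\frac{d_B}p\to1-\rho^2,\qquad 1-\frac{d_E}p\to\Big(\frac{1-\rho}{1+\rho}\Big)^{\rho}.$$

- ***(Too few parameters)*** *If $\rho>1$, then $1-d_B/p$ and $1-d_E/p$ are at most $\dfrac{4\rho^2}{\sigma^2(\rho-1)^2}+o(1)$.*

For large perturbations, the ensemble and the posterior therefore collapse at the same threshold, $p=2n\log c$. The limits for $\rho<1$ are collected below. The last column uses the ratio $2n\log c/p$ of ResNet50 on ImageNet.

| | Fraction of prior variance kept | Value at $\rho^2=0.69$ |
|---|---|---|
| Noise-free NTK-GP | $0$ | $0$ |
| Exact posterior | $1-\rho^2$ | $0.31$ |
| Cross-entropy ensemble | $\big(\frac{1-\rho}{1+\rho}\big)^\rho$ | $0.14$ |

**Remark 4.2 (The Cost of a Label).** For $\rho<1$, each label removes $(2+o(1))\log c$ dimensions from the posterior. For small $\rho$, it removes about $4\log c$ from the ensemble. To leading order in $W_2$, the whole discrepancy is the scalar $r_\rho$. This scalar acts as a temperature on the logits and does not change a member's predicted class.

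## 5 Conclusion

Cross-entropy ensembles do not spend one dimension per logit. Up to constants and an explicit remainder, they remove as much variance as the exact posterior, and this amount is controlled by the information in the labels. Linearized ensembles can therefore stay diverse when $n\log c\ll p\ll nc$, where the NTK-GP may have no variance at all.

**Limitation.** Theorem 3.2 compares total variances and does not assert calibration at an individual test point. Its constants are not optimized and do not certify the ImageNet experiment numerically, and its step-size condition may fail in practice. We have not measured $H$ or $\Lambda$ on trained networks. Theorem 4.1 concerns an unstructured Jacobian, and its $W_2$ convergence does not imply convergence in total variation.

## A Proofs

We use four standard facts.

- **(F1)** For Lipschitz $\Phi:\mathbb R^p\to\mathbb R^k$, Gaussian integration by parts gives $\mathbb E\,\Phi(z)z^\top=\mathbb E\,D\Phi$. The Poincaré inequality gives $\operatorname{tr}\mathrm{Cov}\,\Phi(z)\le\mathbb E\|D\Phi\|_F^2$. If $\mathbb E\,D\Phi=0$, the Hermite expansion improves this bound by a factor of two.
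- **(F2)** If $F$ is finite and convex and $\pi\propto e^{-F}\varphi$, the optimal transport map $X$ from $\varphi$ to $\pi$ is the gradient of a convex function and is 1-Lipschitz (Caffarelli, 2000). It satisfies $\varphi=\pi(X)\det DX$ almost everywhere (McCann, 1997). Hence $0\prec DX\preceq I$ almost everywhere.
- **(F3)** If $\pi\propto e^{-V}$ with $\nabla^2V\succeq\alpha I$, then $W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu\|\pi)/\alpha$ for every probability measure $\nu$ (Talagrand, 1996; Otto and Villani, 2000).
- **(F4)** A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2K^2)}$.

### A.1 Proof of Lemma 3.1

Replacing $Q(z)$ by $Q(z)+\delta z$ and letting $\delta\downarrow0$ at the end, we may assume that $Q$ is strictly monotone. For $\epsilon>0$, the map $X_\epsilon=X+\epsilon Q$ is then Lipschitz and injective. Put $V(u)=\|u\|^2/2+F(u)$ and $\pi\propto e^{-V}$. By the area formula and (F2),

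$$1\ge\int\pi(X_\epsilon)\det DX_\epsilon\,dz=\mathbb E\Big[e^{V(X)-V(X_\epsilon)}\,\frac{\det DX_\epsilon}{\det DX}\Big].$$

Almost everywhere, $DQ\succeq0$ and $(DX)^{-1}\succeq I$. Therefore

$$\frac{\det DX_\epsilon}{\det DX}=\det\big(I+\epsilon(DQ)^{1/2}(DX)^{-1}(DQ)^{1/2}\big)\ge\det(I+\epsilon DQ)\ge1+\epsilon\operatorname{tr}DQ .$$

Jensen's inequality now gives $\mathbb E[V(X_\epsilon)-V(X)]\ge\mathbb E\log(1+\epsilon\operatorname{tr}DQ)$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Dominated convergence applies because $\nabla V$, $X$ and $Q$ grow at most linearly and $DQ$ is bounded. With (F1), we obtain

$$\mathbb E\langle X+\nabla F(X),Q\rangle\ge\mathbb E\operatorname{tr}DQ=\mathbb E\langle z,Q\rangle.\qquad\square$$

### A.2 Proofs of Theorems 3.2 and 3.5

We first record that a contraction which loses little variance is close to an isometry.

**Lemma A.1.** *Let $\Phi:\mathbb R^p\to\mathbb R^p$ be 1-Lipschitz, with $m=\mathbb E\Phi(z)$ and $d=p-\operatorname{tr}\mathrm{Cov}\,\Phi(z)$. There is an orthogonal matrix $U$ with $\mathbb E\|\Phi(z)-Uz\|^2\le3d+\|m\|^2$.*

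*Proof.* Write $\Phi(z)=m+Az+R(z)$ with $A=\mathbb E\,D\Phi$, and let $r=\mathbb E\|R\|^2$. By (F1), $R$ is orthogonal to affine functions, so $d=p-\|A\|_F^2-r$. Also by (F1),

$$p\ge\mathbb E\|D\Phi\|_F^2=\|A\|_F^2+\mathbb E\|DR\|_F^2\ge\|A\|_F^2+2r.$$

Hence $r\le d$. The singular values $s_j$ of $A$ lie in $[0,1]$. For an orthogonal polar factor $U$ of $A$,

$$\|A-U\|_F^2=\sum_j(1-s_j)^2\le\sum_j(1-s_j^2)=d+r.$$

Thus $\mathbb E\|\Phi-Uz\|^2=\|m\|^2+\|A-U\|_F^2+r\le\|m\|^2+3d$. $\square$

We work in the coordinates $u$. Let $F_t(u)=\beta L_t(\hat\theta+\gamma u)$, so that

$$u_0=z,\qquad u_{t+1}=u_t-\tfrac1T\nabla F_t(u_t),\qquad 0\preceq\nabla^2F_t\preceq\tfrac T2I .$$

Let $P(v)$ be the minimizer defining $M(v)$. As a proximal map, $P$ is 1-Lipschitz and is the gradient of a convex function. The same holds for the projection $\Pi_C$ onto $C$. Put $v_0=P(0)$, so that $\Lambda_0^2=\|v_0\|^2+2F(v_0)$.

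**Step 1: The posterior removes enough variance.** Let $X$ be the map in (F2), and let $m=\mathbb EX$. By (F1) and (F2),

$$p\ge\mathbb E\langle z,X\rangle=\mathbb E\operatorname{tr}DX\ge\mathbb E\|DX\|_F^2\ge p-d_B .$$

In particular, $d_B\ge0$. Since $\mathbb E\|X\|^2=p-d_B+\|m\|^2$, we also get

$$\mathbb E\|X-z\|^2\le d_B+\|m\|^2. \tag{1}$$

Integration by parts under the posterior gives $\mathbb E\nabla F(X)=-m$ and

$$\mathbb E\langle X,\nabla F(X)\rangle=p-\mathbb E\|X\|^2=d_B-\|m\|^2.$$

Taking expectations in $F(X)\le F(v_0)+\langle\nabla F(X),X-v_0\rangle$ yields

$$\mathbb EF(X)+\|m\|^2-\langle m,v_0\rangle\le d_B+F(v_0). \tag{2}$$

Now $M(z)\le\|X-z\|^2+2F(X)$ and $2\langle m,v_0\rangle-\|m\|^2\le\|v_0\|^2$. So (1) and (2) give

$$\mathcal M\le3d_B+\Lambda_0^2. \tag{3}$$

Because $F\ge0$, (2) also gives $\|m\|^2-\Lambda_0\|m\|\le d_B+\Lambda_0^2/2$. Hence

$$\|m\|\le\sqrt{d_B}+2\Lambda_0. \tag{4}$$

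**Step 2: The ensemble removes enough variance.** Let $m_t=\mathbb E[u_t\mid\mathcal B]$ and $d_t=p-\mathbb E\operatorname{tr}\mathrm{Cov}(u_t\mid\mathcal B)$. Every gradient step is 1-Lipschitz, and total variance is half the mean squared distance between independent copies. Therefore $0=d_0\le d_t\le d_T=d_E$.

Smoothness and nonnegativity of $F_t$ imply $\|\nabla F_t\|^2\le TF_t$. Together with convexity, this gives

$$\|u_{t+1}-v_0\|^2\le\|u_t-v_0\|^2-\tfrac1TF_t(u_t)+\tfrac2TF_t(v_0).$$

The batch $B_t$ is independent of $u_t$, so $\mathbb EF_t(u_t)=\mathbb EF(u_t)$. Also, $\mathbb E\|u_t-v_0\|^2=p-d_t+\mathbb E\|m_t-v_0\|^2$. Summing over the first $t$ steps, for any $t\le T$,

$$\frac1T\sum_{s<t}\mathbb EF(u_s)+\mathbb E\|m_t-v_0\|^2\le d_E+\Lambda_0^2. \tag{5}$$

In particular,

$$\big(\mathbb E\|m_t\|^2\big)^{1/2}\le\sqrt{d_E}+2\Lambda_0. \tag{6}$$

Condition on $\mathcal B$ and apply Lemma A.1 to $z\mapsto u_t$. The vector $Uz$ is standard Gaussian, and $M(Uz)\le\|u_t-Uz\|^2+2F(u_t)$. Consequently,

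$$\mathcal M\le3d_t+\mathbb E\|m_t\|^2+2\,\mathbb EF(u_t).$$

Averaging over $0\le t<T$ and using (5) and (6),

$$\mathcal M\le3d_E+\big(\sqrt{d_E}+2\Lambda_0\big)^2+2(d_E+\Lambda_0^2)\le6\big(\sqrt{d_E}+\Lambda_0\big)^2. \tag{7}$$

**Step 3: Two inequalities common to both distributions.** Let $\bar w=w/\gamma$. The logits of example $i$ at the point $v$ are $f^i(v)=\gamma J_i(v+\bar w)$. If $q^i$ denotes the softmax of $f^i(u)$, then

$$\langle\nabla F(u),v+\bar w\rangle=\beta\sum_i\Big(\sum_kq^i_k\,f^i_k(v)-f^i_{y_i}(v)\Big)\le F(v)\qquad\text{for all }u,v,$$

because an average of the logits is at most their LSE. Similarly, $\langle\nabla F(u),v\rangle\le0$ for all $u$ and all $v\in C$. Both statements also hold with $F_t$ in place of $F$.

Let $Y$ be either the member $u_T$ or the posterior sample $X$. Then

$$\mathbb E\langle z-Y,\,P(z)+\bar w\rangle\le\mathbb EF(P(z)),\qquad\mathbb E\langle z-Y,\,\Pi_C(z)\rangle\le0. \tag{8}$$

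For $Y=u_T$, this follows from $z-u_T=T^{-1}\sum_t\nabla F_t(u_t)$ and the independence of $\mathcal B$ and $z$. For $Y=X$, it follows from Lemma 3.1 with $Q=P+\bar w$ and with $Q=\Pi_C$.

**Step 4: Neither removes too much variance.** Let $d$ be $d_E$ or $d_B$, according to the choice of $Y$, and let $m=\mathbb E[Y\mid\mathcal B]$. Thus $d=p-\mathbb E\|Y\|^2+\mathbb E\|m\|^2$. Suppose that $Q=Q(z)$ and $\alpha\ge0$ satisfy $\mathbb E\langle z-Y,Q\rangle\le\alpha$. Put $R^2=\mathbb E\|z-Q\|^2+2\alpha$. The identity

$$\|z\|^2-\|Y\|^2+\|Y-Q\|^2=\|z-Q\|^2+2\langle z-Y,Q\rangle$$

gives $p-\mathbb E\|Y\|^2+\mathbb E\|Y-Q\|^2\le R^2$.

Let $\omega=\|\mathbb EQ\|$, so that $\omega\le R$. By Jensen's inequality, $\mathbb E\|Y-Q\|^2\ge\mathbb E\|m-\mathbb EQ\|^2$. Using (4) or (6), we obtain

$$d\le R^2-\omega^2+2\omega\big(\sqrt d+2\Lambda_0\big).$$

Hence $(\sqrt d-\omega)^2\le R^2+4\omega\Lambda_0\le(R+2\Lambda_0)^2$, and so

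$$\sqrt d\le2R+2\Lambda_0. \tag{9}$$

*Proof of Theorem 3.2.* Take $Q=P+\bar w$ and $\alpha=\mathbb EF(P(z))$, as allowed by (8). Then $R\le\sqrt{\mathcal M}+\|\bar w\|$, so (9) bounds both $\sqrt{d_E}$ and $\sqrt{d_B}$ by $2\sqrt{\mathcal M}+2\Lambda$. Inserting (3) gives the first claim. Inserting (7) gives the second, since $2\sqrt6+2<7$. $\square$

*Proof of Theorem 3.5.* We may assume $H<\infty$. Take $Q=\Pi_C$ and $\alpha=0$, so that $R^2=\mathbb E\operatorname{dist}(z,C)^2$. The Gaussian conditioned on $C$ is supported in $C$ and has relative entropy $H$ with respect to the Gaussian. By (F3), $R^2\le2H$. Now apply (9) and $\Lambda_0^2\le2\beta L(\hat\theta)$. $\square$

*Proof of Corollary 3.6.* Given $\mathcal B$, the map $z\mapsto u_T$ is 1-Lipschitz. Applying (F1) to each linear functional of $u_T$ shows that $A=I-\Sigma_E/\gamma^2$ satisfies $0\preceq A\preceq I$. Its trace is $d_E$. With $S=\mathbb E\,J(x)^\top J(x)$, it follows that $\operatorname{tr}(SA)\le\sum_{j\le\lceil d_E\rceil}\lambda_j$. The claim follows from $\operatorname{tr}(S\Sigma_E)=\gamma^2(\operatorname{tr}S-\operatorname{tr}(SA))$. $\square$

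### A.3 Proof of Theorem 4.1

Let $g_{ik}\sim\mathcal N(0,I_p)$ be $\sqrt p$ times row $k$ of $J_i$, so that the logits are $\gamma\langle g_{ik},\xi\rangle$. Put $\bar g=\sum_ig_{iy_i}$. Then $e=\bar g/\|\bar g\|$, and $\|\bar g\|/(n\tau)\to1/\rho$ in $L^1$.

Write $\Psi=\beta L/p$ as a function of $\xi$. A member solves $\dot\xi_t=-\nabla\Psi(\xi_t)$ on $[0,1]$, starting from $\xi_0\sim\mu=\mathcal N(0,I/p)$. The posterior is $\nu_B=Z^{-1}e^{-p\Psi}\mu$. Note that $\Psi(0)\to\beta\rho^2/2$ and $n/p\to0$. Define

$$\kappa=\lim\frac{\beta\gamma\tau n}p=\beta\sigma\rho^2,\qquad\bar\Psi(\xi)=\kappa\Big(\|\xi\|-\frac{\langle\xi,e\rangle}\rho\Big)_+,\qquad\psi(a,b)=\kappa\Big(\sqrt{a^2+b^2}-\frac b\rho\Big)_+ .$$

**Step 1: A uniform lower bound.** We claim that there is $\varepsilon=\varepsilon(J_{\mathcal X})\geq 0$, tending to zero in probability, such that

$$\Psi(\xi)\ge\bar\Psi(\xi)-\varepsilon\|\xi\|\qquad\text{for all }\xi. \tag{10}$$

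For each example, choose $N=\lceil\log c\rceil$ disjoint blocks of $\lfloor(c-1)/N\rfloor$ incorrect classes. Let $h(\xi)$ be the average, over all $nN$ blocks, of the maximum of $\langle g_{ik},\xi\rangle$ within the block.

For a fixed unit vector $\xi$, the variable $h(\xi)$ has mean $\tau'=(1-o(1))\tau$ and is $(nN)^{-1/2}$-Lipschitz in the $g_{ik}$. Fix $\delta\in(0,1/2]$ and a $\delta$-net of the unit sphere with at most $(3/\delta)^p$ points. Since $nN\tau^2/p\to\infty$, (F4) shows that $|h-\tau'|\le\delta\tau'$ on the whole net, with probability tending to one.

The function $h$ is sublinear. On this event, its maximum $h^*$ over the sphere satisfies $h^*\le(1+\delta)\tau'+\delta h^*$, so $h^*\le3\tau'$. Sublinearity then gives $h\ge(1-\delta)\tau'-\delta h^*\ge(1-4\delta)\tau'$ on the sphere.

Finally, each $\ell_i$ is nonnegative and is at least the largest incorrect logit minus the correct one. Hence

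$$\Psi(\xi)\ge\frac{\beta\gamma\tau n}p\Big(\frac{h(\xi)}\tau-\frac{\langle\bar g,\xi\rangle}{n\tau}\Big)_+ .$$

As $\delta$ was arbitrary, (10) follows.

**Step 2: A pointwise upper bound.** We claim that, uniformly over bounded sets of $(a,b)$ with $a^2+b^2\ge\sigma^{-2}$,

$$\mathbb E\big(\Psi(a\xi_0+be)-\psi(a,b)\big)_+\to0, \tag{11}$$

where the expectation is over both $\xi_0$ and $J_{\mathcal X}$.

The vector $\zeta=a\xi_0+be$ is independent of the incorrect-class rows. Put $R=\max\{\|\zeta\|,1/\sigma\}$, and let $f$ be the vector of incorrect logits of example $i$ at $\zeta$. Since $\sigma R\ge1$,

$$\mathrm{LSE}(f)\le\sigma R\,\mathrm{LSE}\big(f/(\sigma R)\big).$$

Given $\zeta$, the entries of $f/(\sigma R)$ are centered Gaussians of variance at most $\tau^2$. The conditional mean of $\exp\mathrm{LSE}(f/(\sigma R))$ is thus at most $ce^{\tau^2/2}=e^{\tau^2}$. So $E_i=\big(\mathrm{LSE}(f/(\sigma R))-\tau^2\big)_+$ has conditional mean at most one. Using $\log(1+e^s)\le\log2+s_+$,

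$$\ell_i\le\gamma\tau\Big(R-\frac{\langle g_{iy_i},\zeta\rangle}\tau\Big)_++\log2+\sigma RE_i .$$

The last two terms contribute $O(n/p)=o(1)$ to $\Psi$ in $L^1$. Also, $R\to\sqrt{a^2+b^2}$ in $L^1$. The variable $\langle g_{iy_i},\xi_0\rangle$ has second moment one. Given $\bar g$, the variable $\langle g_{iy_i},e\rangle$ has law $\mathcal N(\|\bar g\|/n,\,1-1/n)$. Hence $\langle g_{iy_i},\zeta\rangle/\tau\to b/\rho$ in $L^1$, uniformly in $i$. This proves (11).

**Step 3: The planar flow.** Suppose $\rho<1$. Let $(a_t,b_t)$ follow the gradient flow of $\psi$ from $(1,0)$ until the first time $t_*$ at which $\psi=0$, and remain constant afterwards. Write $a=r\cos\phi$ and $b=r\sin\phi$. Before $t_*$, we have $\sin\phi<\rho$ and

$$\dot a=-\kappa\cos\phi,\qquad r\dot\phi=\frac{\kappa\cos\phi}\rho,\qquad\dot r=-\kappa\Big(1-\frac{\sin\phi}\rho\Big)<0 .$$

Thus $d\log a/d\phi=-\rho/\cos\phi$, which gives $a=\exp(-\rho\operatorname{artanh}\sin\phi)$. In particular, the path stays away from the origin. Moreover,

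$$\dot\psi=-\kappa^2\Big(1-\frac{2\sin\phi}\rho+\frac1{\rho^2}\Big)\le-\kappa^2\Big(\frac1{\rho^2}-1\Big).$$

Since $\psi(1,0)=\kappa$, we get $t_*\le1/(\beta\sigma(1-\rho^2))\le1$. At $t_*$ we have $\sin\phi=\rho$, so

$$a_1=\Big(\frac{1-\rho}{1+\rho}\Big)^{\rho/2},\qquad(a_1,b_1)=r_\rho\big(\sqrt{1-\rho^2},\,\rho\big).$$

Along the path, $1\ge r\ge r_\rho>1/2\ge1/\sigma$. Hence (11) applies at every time.

**Step 4: The ensemble.** Put $\zeta_t=a_t\xi_0+b_te$. By convexity,

$$\|\xi_t\|^2+2\int_0^t\Psi(\xi_s)\,ds\le\|\xi_0\|^2+2t\,\Psi(0), \tag{12}$$

so $\sup_{t\le1}\|\xi_t\|$ is bounded in probability. Uniformly in $t$, we have $\|\zeta_t\|=r_t+o(1)$ and $\langle\zeta_t,e\rangle=b_t+o(1)$.

For $t<t_*$, $-\dot\zeta_t=\kappa(\zeta_t/r_t-e/\rho)$. The Cauchy–Schwarz inequality therefore gives, uniformly in $t$,

$$\langle\xi_t-\zeta_t,-\dot\zeta_t\rangle\le\bar\Psi(\xi_t)-\psi(a_t,b_t)+o(1).$$

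For $t>t_*$ this also holds, because $\dot\zeta_t$ and $\psi(a_t,b_t)$ vanish. Convexity of $\Psi$ gives $\langle\xi_t-\zeta_t,\dot\xi_t\rangle\le\Psi(\zeta_t)-\Psi(\xi_t)$. Adding the two bounds, integrating, and using (10),

$$\tfrac12\|\xi_1-\zeta_1\|^2\le\int_0^1\big(\Psi(\zeta_t)-\psi(a_t,b_t)\big)_+\,dt+o(1).$$

By (11), the right side tends to zero in probability. By (12), the left side is bounded by a constant multiple of $1+\|\xi_0\|^2$, which is uniformly integrable. Hence $\mathbb E\|\xi_1-\zeta_1\|^2\to0$. Given $J_{\mathcal X}$, the law of $\zeta_1$ is $\nu'$, so $W_2(\nu_E,\nu')\to0$.

**Step 5: The posterior.** Still with $\rho<1$, we have

$$\frac1p\mathrm{KL}(\nu\|\nu_B)=-\frac12\log(1-\rho^2)+\mathbb E_\nu\Psi+\frac1p\log Z .$$

Since $\psi(\sqrt{1-\rho^2},\rho)=0$, (11) gives $\mathbb E_\nu\Psi\to0$.

Let $\lambda=\rho^2/(1-\rho^2)$, which is at most $\kappa$. By (10), $\Psi(\xi)\ge(\lambda-\varepsilon)\|\xi\|-\lambda\langle\xi,e\rangle/\rho$. Under $\mu$, the coordinates $b=\langle\xi,e\rangle$ and $a=\|\xi-be\|$ have joint density $e^{o(p)}a^{p-2}e^{p(1-a^2-b^2)/2}$. Laplace's method in these two variables gives

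$$\frac1p\log Z\le-\min_{a>0,\,b\in\mathbb R}\Big\{\frac{a^2+b^2-1}2-\log a+\lambda\Big(\sqrt{a^2+b^2}-\frac b\rho\Big)\Big\}+o(1).$$

The function in braces is convex, and its gradient vanishes at $(\sqrt{1-\rho^2},\rho)$. Its value there is $-\frac12\log(1-\rho^2)$. Hence $\mathrm{KL}(\nu\|\nu_B)=o(p)$, and (F3) with $\alpha=p$ gives $W_2(\nu,\nu_B)\to0$.

The square root of the total variance is 1-Lipschitz with respect to $W_2$. The two variance limits follow.

**Step 6: The case $\rho>1$.** Under both laws, $\mathbb E\Psi\le\Psi(0)+1$. For $\nu_E$, this follows from (12) and the monotonicity of $t\mapsto\Psi(\xi_t)$. For $\nu_B$, convexity and integration by parts give

$$\mathbb E\Psi-\Psi(0)\le\mathbb E\langle\xi,\nabla\Psi\rangle=1-\mathbb E\|\xi\|^2.$$

By (10), $\Psi(\xi)\ge(\kappa(1-1/\rho)-\varepsilon)\|\xi\|$. Since $\beta\rho^2\ge1$,

$$\mathbb E\|\xi\|\le\frac{1+\beta\rho^2/2}{\beta\sigma\rho(\rho-1)}+o(1)\le\frac{2\rho}{\sigma(\rho-1)}+o(1).$$

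Both laws are 1-Lipschitz images of $\mu$, so $\mathrm{Var}\|\xi\|\le1/p$ by (F1). Their total variance is at most $\mathbb E\|\xi\|^2\le(\mathbb E\|\xi\|)^2+1/p$, which gives the claim. $\square$

## B Related Works: Further Details

**Ensemble Framework.** Exact posterior sampling by optimization from a prior draw goes back to Matthews et al. (2017). It underlies He et al. (2020), Antorán et al. (2022) and Wilson et al. (2025, 2026). The exactness results in this line concern Gaussian posteriors.

For cross-entropy with a penalty on the distance from initialization, Plenk et al. (2026) describe each member as a MAP estimate with a random prior mean. This corresponds to our map $P$. After linearizing the loss gradient at the MAP estimate, they show that the resulting approximate covariance is dominated by the Laplace covariance. Theorem 3.2 needs neither Gaussian approximation, covers unregularized (S)GD, and is two-sided. In exchange, it compares traces rather than matrices.

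**Early Stopping.** Duvenaud et al. (2016) view the law of an early-stopped iterate as a variational approximation to a posterior. For least squares, Ali et al. (2019) bound the risk of gradient flow by a universal multiple of the risk of ridge regression. Our choice $\beta=\eta T/\gamma^2$ is the same matching of time to regularization. The descent inequality behind (5) is standard for logistic losses; see Ji and Telgarsky (2019).

**Optimal Transport and Convex Geometry.** The Jacobian perturbation in Lemma 3.1 follows the method of McCann (1997) and Cordero-Erausquin (2002), combined here with Caffarelli's theorem. Inequality (1) and Lemma A.1 are elementary instances of the principle that nearly maximal variance forces near-Gaussianity (De Philippis and Figalli, 2017; Courtade and Fathi, 2020). The quantity $\mathbb E\operatorname{dist}(z,C)^2$ is the statistical dimension of the polar cone (Amelunxen et al., 2014). Corollary 3.6 adapts the eigenvalue-tail bound for GP regression of Micchelli and Wahba (1981).

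**Storage Capacity.** The scale $p\approx2n\log c$ has appeared as a storage threshold for linear associative memories (Giorlandino et al., 2026), and we do not claim it as new in that role. The contribution of Theorem 4.1 is the pair of limiting laws and the relation between them. The net argument in its first step is that of Milman's proof of Dvoretzky's theorem.
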